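# Smallest Prediction Error of Incurred But Not Reported Claims under Renewal and Fractional Poisson Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the variance of the Incurred But Not Reported (IBNR) claims can be reduced by using the claims reported so far. Interarrival times, delays and amounts are independent, and the first two have known densities. Suppose that the delay has infinite mean and that the unit increments of the renewal function $m$ are of order $m(t)/t$, as for finite-mean and fractional Poisson arrivals. Then the least mean square error for the IBNR count is asymptotically $\kappa$ times its mean, where $\kappa$ is the probability that a sum of two interarrival times falls where the interarrival density is positive. If occurrence dates are withheld and the delay density is positive on a half-line, then $\kappa$ is replaced by one for every such arrival law. For fractional Poisson arrivals of index $\alpha$ and Pareto delays of index $\eta<\alpha$, the error has order $t^{\alpha-\eta}$, whereas the variance found by Cheung et al. (2019) has order $t^{2(\alpha-\eta)}$. For Pareto delays and known occurrence dates, we also find the smallest order of error possible among interarrival densities with the same tail, and construct one that attains it.

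## 1 Introduction

An insurer who sets a reserve for Incurred But Not Reported (IBNR) claims at time $t$ has seen every claim reported by then. Under Poisson arrivals with a known rate, this record is independent of the IBNR claims (e.g. Norberg (1993)). Under other renewal arrivals it carries information. In the language of infinite server queues, the problem is to infer the number of customers present from the customers who have left.

Moments of IBNR claims under renewal arrivals were studied by Landriault et al. (2017) and Cheung et al. (2019). The latter authors obtained the asymptotic mean, variance and correlation for fractional Poisson arrivals with exponential and Pareto delays. Their variance is the mean square error of a reserve that ignores the record. When the Pareto index $\eta$ is below the fractional index $\alpha$, it is as large as the squared mean, in line with the random limits in Iksanov et al. (2014). In this paper we give lower bounds on the error of every reserve that uses the record, and show that they are attained.

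The closest earlier work concerns mixed Poisson and Cox arrivals. Jewell (1989) showed that the available information on dates is critical for predicting the IBNR count. Karr (1985) studied inference and reconstruction for thinned point processes, and Avanzi et al. (2016) and Badescu et al. (2016) developed Cox models for reserving. For Cox arrivals, a lower bound follows by conditioning on the directing measure. That argument is classical, and we use it in Theorem 3(a), but it does not apply to general renewal arrivals. For those we need to know when a missing claim can go unnoticed. This is related to the deletion tolerance of Holroyd and Soo (2013), and our reassignment of reporting dates in Lemma 2 is in the spirit of the couplings of Peres and Sly (2014). We are not aware of an earlier determination of the least error in the renewal model.

We use the model of Cheung et al. (2019). Claims occur at $T_i=\tau_1+\dots+\tau_i$, with counting process $N(t)$ and renewal function $m(t)=\mathbb E[N(t)]$. Claim $i$ has amount $X_i$ and is reported at $S_i:=T_i+L_i$. The sequences $\{\tau_i\}$, $\{L_i\}$ and $\{X_i\}$ are iid and mutually independent. The interarrival time has cdf $F=1-\overline F$ and pdf $f$, and the delay has cdf $W=1-\overline W$ and pdf $w$. We write $\mu_k=\mathbb E[X^k]$ and $\sigma^2=\mu_2-\mu_1^2$, and assume $\mu_1>0$ and $\mu_2<\infty$. The IBNR count and amount are

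$$K(t):=\sum_{i\ge1}I_{\{T_i\le t<S_i\}},\qquad Z(t):=\sum_{i\ge1}I_{\{T_i\le t<S_i\}}X_i .$$

Two records are considered, and neither reveals the indices $i$:

- The *dated* record $\mathcal G_t$ is generated by the set $\{(T_i,S_i,X_i):S_i\le t\}$.
- The *undated* record $\mathcal H_t$ omits the occurrence dates. It is generated by $\{(S_i,X_i):S_i\le t\}$.

The least mean square errors based on the dated record are

$$R_{\mathcal G}(t):=\mathbb E\big[\mathrm{Var}(Z(t)\mid\mathcal G_t)\big],\qquad r_{\mathcal G}(t):=\mathbb E\big[\mathrm{Var}(K(t)\mid\mathcal G_t)\big],$$

and $R_{\mathcal H}$, $r_{\mathcal H}$ are defined likewise. Given all dates and the reported amounts, $Z(t)$ has mean $\mu_1K(t)$ and variance $\sigma^2K(t)$. The reported amounts carry no further information about $K(t)$. Hence, for either record,

$$R(t)=\sigma^2M(t)+\mu_1^2\,r(t),\qquad M(t):=\mathbb E[K(t)]. \tag{1.1}$$

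It is therefore enough to study $r(t)$, and the amounts can be dropped from the records.

## 2 Outline of results and predictability of IBNR process

We write $g*m(t)=\int_0^tg(t-x)\,\mathrm dm(x)$. In convolutions, functions vanish on the negative half-line. The letters $c$ and $C$ denote positive constants that do not depend on time. The notation $g_1\asymp g_2$ means that the ratio stays between two such constants for large $t$, and $g_1\propto g_2$ means that it has a positive finite limit. Define

$$M_k:=\overline W^{\,k}*m,\qquad B:=(\overline W\,\overline F)*m,\qquad \kappa:=\mathbb P\big(f(\tau_1+\tau_2)>0\big).$$

Thus $M_1=M$, and $B(t)$ is the probability that some claim has occurred by time $t$ and the latest one is unreported.

**Definition 1.** (Regular arrivals) The arrival process is *regular* if $m(t)-m(t-1)\asymp m(t)/t$. □

Every arrival process with $\mathbb E[\tau]<\infty$ is regular by Blackwell's theorem. The fractional Poisson process is also regular. Our main result, Theorem 2, gives the following for regular arrivals and $\mathbb E[L]=\infty$:

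$$R_{\mathcal G}(t)=\big(\sigma^2+\kappa\mu_1^2+o(1)\big)M(t),\qquad R_{\mathcal H}(t)\sim\mu_2M(t). \tag{2.1}$$

The second statement requires $w>0$ almost everywhere on some half-line. The two lower bounds also hold without regularity whenever $M(t)\to\infty$.

The constant $\kappa$ has a simple interpretation. An old claim is rarely unreported, so a missing claim usually leaves a gap of length $\tau_1+\tau_2$ between two reported ones. With probability $1-\kappa$, this length is impossible for a single interarrival time, and the claim is detected. Otherwise the gap is lost among the far more numerous ordinary gaps. Without occurrence dates, no interarrival density allows such detection to first order.

Section 4 treats fractional Poisson arrivals with index $\alpha\in(0,1)$ and rate parameter $\lambda$. For Pareto delays, $\overline W(x)=(\theta/(\theta+x))^\eta$, the results are as follows. The first row is due to Cheung et al. (2019), and $a:=\lambda\theta^\alpha\Gamma(1-\alpha)$.

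| | $0<\eta<\alpha$ | $\eta=\alpha$ | $\alpha<\eta<1$ | $\eta=1$ | $\eta>1$ |
|---|---|---|---|---|---|
| $\mathrm{Var}[Z(t)]\propto$ | $t^{2(\alpha-\eta)}$ | $1$ | $t^{\alpha-\eta}$ | $t^{\alpha-1}\ln t$ | $t^{\alpha-1}$ |
| $R_{\mathcal G}(t)\propto$ | $t^{\alpha-\eta}$ | $1$ | $t^{\alpha-\eta}$ | $t^{\alpha-1}\ln t$ | $t^{\alpha-1}$ |
| $\lim R_{\mathcal G}/\mathrm{Var}[Z]$ | $0$ | $\dfrac{\mu_2}{\mu_2+\mu_1^2a}$ | $1$ | $1$ | in $(0,1)$ |

So the order of the variance can be improved exactly when $\eta<\alpha$. For $\alpha<\eta\le1$, not even its constant can be improved. Proposition 3 also finds the second term of $R_{\mathcal G}(t)$, which has a further transition at $\eta=1/2$.

In Section 5 we keep the Pareto delay and vary the interarrival density, subject to $\overline F(t)\sim c_0t^{-\alpha}$. The smallest possible order of $r_{\mathcal G}(t)$ is

$$b(t):=\begin{cases}t^{-\eta},&0<\eta<1-\alpha,\\ t^{\alpha-1}\ln t,&\eta=1-\alpha,\\ t^{\alpha-1},&\eta>1-\alpha.\end{cases} \tag{2.2}$$

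**Remark 1.** The distributions are taken as known, which only strengthens the lower bounds. Discounting is treated for exponential delays only. We do not determine whether the positivity assumption on $w$ in (2.1) can be dropped. □

## 3 General results

If $N(J)$ counts the arrivals in an interval $J$ of length $\ell$, the renewal property gives

$$\mathbb E[N(J)]\le1+m(\ell),\qquad \mathbb E\big[N(J)(N(J)-1)\big]\le2m(\ell)\,\mathbb E[N(J)]. \tag{3.1}$$

For a horizon $y>0$, call claim $i$ *reported* if $S_i\le y$ and *hidden* if $T_i\le y<S_i$. For $n\in\mathbb N$, we define a *block* of size $n$, with hidden count $K_{n,y}$ and data $D_{n,y}$.

- If at least $n$ claims are reported, let $\iota$ be the index of the $n$-th of them in order of occurrence. Put $K_{n,y}:=\iota-n$. Let $D_{n,y}$ consist of $T_\iota$ and the unordered set of the reporting dates of these $n$ claims. The block is then *complete*.
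- Otherwise put $K_{n,y}:=K(y)$, and let $D_{n,y}$ be the set of all reporting dates up to $y$.

Set $v_n(y):=\mathbb E[\mathrm{Var}(K_{n,y}\mid D_{n,y})]$.

**Proposition 1.** For all $t>0$ and $n\in\mathbb N$,

$$r_{\mathcal G}(t)=v_1(t)+(Wv_1)*m(t),\qquad r_{\mathcal H}(t)\ge\frac1n\,(Wv_n)*m(t). \tag{3.2}$$

**Proof:** The index $\iota$ is a stopping time for $\{(\tau_i,L_i)\}$. After a complete block, the system starts afresh with horizon $y-T_\iota$, and this horizon is determined by $D_{n,y}$.

Cut the claims up to time $t$ into successive blocks of prescribed sizes, stopping at the first incomplete one. The law of each block depends on the earlier blocks only through their data. Given the data of all blocks, the hidden counts are therefore independent, and each has the conditional law determined by its own horizon and data. Their conditional variances add up.

Let $A_1<A_2<\dots$ be the occurrence dates of the reported claims. Then $\mathbb E\sum_jg(t-A_j)=(Wg)*m(t)$ for $g\ge0$. Blocks of size one have horizons $t,t-A_1,t-A_2,\dots$, and their data are equivalent to $\mathcal G_t$. This proves the identity.

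For the inequality, take a first block of size $k\in\{1,\dots,n\}$ and later blocks of size $n$. Their data determine $\mathcal H_t$, so

$$r_{\mathcal H}(t)\ge\mathbb E\sum_{j\equiv k\ (\mathrm{mod}\ n)}v_n(t-A_j).$$

Averaging over $k$ completes the proof. □

Blocks of size one will be called *gaps*, and $K_j$ denotes the hidden count of the $j$-th gap at time $t$. The proof shows that, for any $\mathcal G_t$-measurable guesses $c_j$,

$$r_{\mathcal G}(t)\le\mathbb E\sum_j(K_j-c_j)^2. \tag{3.3}$$

To bound $v_n$ from below, we compare blocks with no hidden claim and blocks with one. Let $P_0$ be the law of $(T_n,\{S_1,\dots,S_n\})$. For $1\le j\le n$, let $P_j$ be the law of $(T_{n+1},\{S_i:i\le n+1,\ i\ne j\})$. List each set in increasing order, and let $p_0$ and $\bar p$ be the densities of $P_0$ and $n^{-1}\sum_{j=1}^nP_j$. Define

$$\kappa_n:=\int_{\{p_0>0\}}\bar p .$$

For $n=1$, the two densities at $(x,s)$ are $f(x)w(s-x)$ and $(f*f)(x)w(s-x)$. Hence $\kappa_1=\kappa$.

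**Lemma 1.** (a) If $\overline W(y)>0$ for all $y$, then $\liminf_{y\to\infty}v_n(y)/(n\overline W(y))\ge\kappa_n$.

(b) For all $y>0$, $v_1(y)\ge\frac12\overline W(y)F(y)\overline F(y)$.

**Proof:** We use the standard two-point argument. Let $q_0$ and $q_1$ be the sub-probability densities of $D_{n,y}$ on the events $K_{n,y}=0$ and $K_{n,y}=1$. For every real $z$, one has $z^2q_0+(1-z)^2q_1\ge q_0q_1/(q_0+q_1)$. Hence

$$v_n(y)\ge\int\frac{q_0q_1}{q_0+q_1}, \tag{3.4}$$

and the integrand increases in $q_1$.

Let $\Omega_y$ be the set of complete data whose $n$ reporting dates are at most $y$. On $\Omega_y$ we have $q_0=p_0$. Given the other variables, claim $j$ is hidden with probability $\overline W(y-T_j)\ge\overline W(y)$. Summing over $j\le n$ gives $q_1\ge n\overline W(y)\bar p$ on $\Omega_y$. Thus

$$\frac{v_n(y)}{n\overline W(y)}\ge\int_{\Omega_y}\frac{p_0\bar p}{p_0+n\overline W(y)\bar p},$$

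and the right-hand side increases to $\kappa_n$. This proves (a).

For (b), apply (3.4) to the single outcome that nothing is reported. There $q_0=\overline F(y)$ and $q_1\ge\overline W(y)\mathbb P(N(y)=1)\ge\overline W(y)F(y)\overline F(y)$. □

The next lemma says that a long block conceals a missing claim, whatever the interarrival density.

**Lemma 2.** If $w>0$ almost everywhere on some half-line $(y_1,\infty)$, then $1-\kappa_n\le C/n$.

**Proof:** See Appendix A.1. □

The upper bounds need an estimate for gaps containing several hidden claims.

**Lemma 3.** For each integer $k\ge2$, there is a constant $C$ such that $\mathbb E\sum_jK_j^2I_{\{K_j\ge k\}}\le CM_k(t)$ for all $t>0$.

**Proof:** See Appendix A.2. □

Write $I(t):=\int_0^t\overline W(y)\,\mathrm dy$ and $I_2(t):=\int_0^t\overline W(y)^2\,\mathrm dy$.

**Theorem 1.** For arbitrary densities $f$ and $w$, the following hold for all $t>0$.

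(a) $r_{\mathcal G}(t)\le\kappa M(t)+2B(t)+CM_2(t)$.

(b) There are a bounded function $h$ and a measure $\rho$ on $[0,\infty)$, depending only on $W$, such that $\widehat K(t):=\sum_{S_i\le t}h(t-S_i)$ satisfies

$$r_{\mathcal H}(t)\le\mathbb E\big[(K(t)-\widehat K(t))^2\big]\le M(t)+C\,\rho*M_2(t).$$

The measure $\rho$ has total mass $4$, and $\rho((t/2,\infty))\le20I(t)/t$.

**Proof:** See Appendix A.3. □

**Lemma 4.** For regular arrivals, large $t$ and every non-increasing $g:[0,\infty)\to[0,1]$,

$$c\,\frac{m(t)}t\int_1^{t/2}g(y)\,\mathrm dy\le g*m(t)\le C\,\frac{m(t)}t\Big(1+\int_0^tg(y)\,\mathrm dy\Big).$$

**Proof:** Since $m(2x)\le1+2m(x)$, the intervals $(t-j-1,t-j]$ with $0\le j\le t/2$ all have $\mathrm dm$-mass comparable to $m(t)/t$. On such an interval, $g(t-x)$ lies between $g(j+1)$ and $g(j)$. The range $x\le t/2$ contributes at most $g(t/2)m(t)\le2(m(t)/t)\int_0^tg$. □

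**Theorem 2.** Suppose that $M(t)\to\infty$, or that the arrivals are regular and $\mathbb E[L]=\infty$.

(a) $r_{\mathcal G}(t)/M(t)\to\kappa$.

(b) If $w>0$ almost everywhere on some half-line, then $\liminf_{t\to\infty}r_{\mathcal H}(t)/M(t)\ge1$.

(c) If the arrivals are regular and $\mathbb E[L]=\infty$, then the predictor of Theorem 1(b), which does not depend on $F$, has mean square error at most $(1+o(1))M(t)$.

**Proof:** Either hypothesis implies that $\overline W>0$ everywhere. We first check that

$$M_2(t)=o(M(t)). \tag{3.5}$$

If $M(t)\to\infty$, this follows from $M_2(t)\le1+m(y_0)+\overline W(y_0)M(t)$, which holds for every $y_0$. Under the other hypothesis, $I(t)\to\infty$, $I(t/2)\ge I(t)/2$ and $I_2(t)=o(I(t))$. Lemma 4 then gives $M(t)\asymp I(t)m(t)/t$, and (3.5) follows.

By (3.5), recent claims are negligible. For every fixed $y_0$,

$$\int_{t-y_0}^t\overline W(t-x)\,\mathrm dm(x)\le\frac{M_2(t)}{\overline W(y_0)}=o(M(t)). \tag{3.6}$$

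Fix $n$ and $\varepsilon>0$. By Lemma 1(a), $W(y)v_n(y)\ge n(\kappa_n-\varepsilon)\overline W(y)$ for all $y$ beyond some $y_0$. Combining this with (3.2) and (3.6) gives

$$\liminf_{t\to\infty}\frac{r_{\mathcal G}(t)}{M(t)}\ge\kappa,\qquad\liminf_{t\to\infty}\frac{r_{\mathcal H}(t)}{M(t)}\ge\kappa_n .$$

Letting $n\to\infty$ and using Lemma 2 proves (b). Next, (3.6) gives $B(t)\le\overline F(y_0)M(t)+o(M(t))$ for every $y_0$. Hence $B=o(M)$, and Theorem 1(a) completes the proof of (a).

For (c), we have

$$\rho*M_2(t)\le4\sup_{t/2\le x\le t}M_2(x)+\frac{20I(t)}t\sup_{x\le t}M_2(x).$$

By Lemma 4, the first term is at most $C(1+I_2(t))m(t)/t=o(M(t))$. The last supremum is at most $1+m(y_0)+\overline W(y_0)^2m(t)$ for every $y_0$, so it is $o(m(t))$. The second term is therefore $o(M(t))$ as well. □

Together with (1.1), this proves (2.1).

## 4 Fractional Poisson Process

In this section $0<\alpha<1$ and $m'(t)=\lambda t^{\alpha-1}/\Gamma(\alpha)$. We use two known facts.

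(i) The Mittag-Leffler density $f$ is positive and decreasing, and $\overline F(x)\sim x^{-\alpha}/(\lambda\Gamma(1-\alpha))$ (Mainardi et al. (2004)). Consequently $\kappa=1$, and $f(x)\le2\overline F(x/2)/x\le Cx^{-1-\alpha}$ for all $x>0$.

(ii) Let $\Sigma$ be the subordinator with Laplace exponent $s^\alpha$, and let $\Theta$ be its continuous inverse. One may take $N(t)=\Pi(\lambda\Theta(t))$, where $\Pi$ is an independent Poisson process of unit rate (Meerschaert et al. (2011)).

Given $\Theta$, the reported and the hidden claims at horizon $y$ form independent Poisson processes. Let $A$ be the earliest occurrence date of a reported claim, with $A=y$ if there is none. Given $\Theta$ and the reported claims, $K_{1,y}$ is Poisson with mean

$$\Lambda_y:=\lambda\int_0^A\overline W(y-x)\,\mathrm d\Theta(x).$$

Therefore $v_1(y)=\mathbb E[K_{1,y}]+e(y)$, where $e(y):=\mathbb E[\mathrm{Var}(\Lambda_y\mid D_{1,y})]$. The expected hidden counts of the gaps add up to $M(t)$, so Proposition 1 becomes

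$$r_{\mathcal G}(t)-M(t)=e(t)+(We)*m(t). \tag{4.1}$$

**Theorem 3.** For fractional Poisson arrivals and any delay density, the following hold.

(a) $r_{\mathcal H}(t)\ge r_{\mathcal G}(t)\ge M(t)$ for all $t>0$.

(b) If $\mathbb E[L]=\infty$, then $r_{\mathcal H}(t)\sim r_{\mathcal G}(t)\sim M(t)$.

(c) If $I_2(\infty)<\infty$, then $r_{\mathcal G}(t)-M(t)\sim Vm'(t)$, where $V:=\int_0^\infty W(y)e(y)\,\mathrm dy\in(0,\infty)$.

(d) If $\mathbb E[L]<\infty$, then $M(t)\sim\mathbb E[L]m'(t)$ and $\mathrm{Var}[K(t)]-M(t)\sim V^*m'(t)$, where $V^*:=2\int_0^\infty\overline W(y)M(y)\,\mathrm dy$ satisfies $V<V^*<\infty$.

In particular, the bound in (a) is asymptotically attained if and only if $\mathbb E[L]=\infty$.

**Proof:** Part (a) follows from (4.1), and (b) follows from (a) and Theorem 2(c). For (c) and (d), see Appendix A.4. □

### 4.1 Exponential delay

Let $\overline W(x)=e^{-\beta x}$. For a force of interest $\delta\ge0$, put $Z_\delta(t):=\sum_ie^{-\delta S_i}I_{\{T_i\le t<S_i\}}X_i$.

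**Proposition 2.** With $V$ as in Theorem 3, one has $0<V<\lambda\beta^{-\alpha-1}$ and

$$\mathbb E\big[\mathrm{Var}(Z_\delta(t)\mid\mathcal G_t)\big]\sim\Big(\frac{\mu_2\mathbb E[e^{-2\delta L}]}\beta+\mu_1^2\{\mathbb E[e^{-\delta L}]\}^2\,V\Big)\frac{\lambda}{\Gamma(\alpha)}e^{-2\delta t}t^{\alpha-1}.$$

**Proof:** By lack of memory, given $K(t)$ and $\mathcal G_t$, the variable $e^{\delta t}Z_\delta(t)$ is a sum of $K(t)$ independent copies of $e^{-\delta L}X$. Hence (1.1) applies with $\mu_k$ replaced by $\mu_k\mathbb E[e^{-k\delta L}]$. Now use Theorem 3(c) and (d), noting that $V^*=\beta^{-1}\int_0^\infty e^{-\beta x}\,\mathrm dm(x)=\lambda\beta^{-\alpha-1}$. □

Replacing $V$ by $\lambda\beta^{-\alpha-1}$ gives the variance in Cheung et al. (2019, Proposition 3). Their constant can therefore be lowered, but their rate cannot.

### 4.2 Pareto delay

Let $\overline W(x)=(\theta/(\theta+x))^\eta$.

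**Proposition 3.** The constant $c_\alpha:=2-\int_0^\infty(f*f)(x)^2/f(x)\,\mathrm dx$ lies in $(0,1)$, and as $t\to\infty$,

$$R_{\mathcal G}(t)-\mu_2M(t)\sim\mu_1^2\lambda\times\begin{cases}\dfrac{c_\alpha\theta^{2\eta}\Gamma(1-2\eta)}{\Gamma(\alpha+1-2\eta)}\,t^{\alpha-2\eta},&0<\eta<1/2,\\[2mm] \dfrac{c_\alpha\theta}{\Gamma(\alpha)}\,t^{\alpha-1}\ln t,&\eta=1/2,\\[2mm] \dfrac V{\Gamma(\alpha)}\,t^{\alpha-1},&\eta>1/2.\end{cases}$$

**Proof:** See Appendix A.5. □

The table in Section 2 follows from (1.1), Theorem 3, and the asymptotic mean and variance in Cheung et al. (2019, Propositions 5 and 6).

## 5 Extremal and Numerical Examples

We now ask how much the error can be lowered by changing the interarrival density while keeping its tail. Two results from renewal theory are needed. Let $F$ be non-arithmetic, with $\overline F(t)\sim c_0t^{-\alpha}$ and $0<\alpha<1$. Then

$$\liminf_{t\to\infty}t^{1-\alpha}\big(m(t)-m(t-1)\big)>0 \tag{5.1}$$

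by Erickson (1970). If in addition $F(t)-F(t-1)=O(t^{-1-\alpha})$, then the quantity in (5.1) has a positive finite limit. See Vatutin and Topchii (2014) and Caravenna and Doney (2019, Sections 1.3 and 1.4).

**Theorem 4.** Fix $\alpha\in(0,1)$, $c_0>0$ and a Pareto delay of index $\eta$. Let $b(t)$ be given by (2.2).

(a) Every interarrival density with $\overline F(t)\sim c_0t^{-\alpha}$ has $r_{\mathcal G}(t)\ge c\,b(t)$ for large $t$.

(b) There is such a density, with regular arrivals, for which $r_{\mathcal G}(t)\asymp b(t)$.

**Proof:** Proposition 1, Lemma 1(b) and (5.1) give, for some $j_0$ and large $t$,

$$r_{\mathcal G}(t)\ge\tfrac12\big(W\overline WF\overline F\big)*m(t)\ge c\,t^{\alpha-1}\sum_{j_0\le j\le t/2}j^{-\eta-\alpha}\asymp b(t).$$

This proves (a).

For (b), fix an integer $k\ge2$ with $k\eta>1$. Put $\tau=\tau^*+U$, where $\tau^*$ is a non-negative integer variable with $\mathbb P(\tau^*\ge n)=\min(1,c_0n^{-\alpha})$ for $n\ge1$, and $U$ is independent and uniform on $(\frac1{k+1},\frac1k)$. Then $\overline F(t)\sim c_0t^{-\alpha}$ and $F(t)-F(t-1)=O(t^{-1-\alpha})$. Hence $m(t)-m(t-1)\asymp t^{\alpha-1}$, and the arrivals are regular.

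For $1\le i\le k$, a sum of $i$ interarrival times has its fractional part in $(\frac i{k+1},\frac{i+1}{k+1})$. For a complete gap whose length has fractional part $z$, take the guess $c_j:=\max(0,\lfloor(k+1)z\rfloor-1)$. It equals $K_j$ whenever $K_j<k$, and it never exceeds $k-1$. For the last gap take $c_j:=0$. That gap contains a hidden claim with probability $B(t)$.

By (3.3) and Lemmas 3 and 4,

$$r_{\mathcal G}(t)\le(k-1)^2B(t)+CM_k(t)\le Ct^{\alpha-1}\Big(1+\int_0^t\big[(1+y)^{-\eta-\alpha}+(1+y)^{-k\eta}\big]\mathrm dy\Big)\asymp b(t).\qquad\square$$

**Example 1.** *(Impact of occurrence dates)* Take the density in Theorem 4(b) with $\eta<\alpha$. By Lemma 4, $M(t)\asymp t^{\alpha-\eta}\to\infty$, as for the fractional Poisson process. Nevertheless, rounding $\mathbb E[K(t)\mid\mathcal G_t]$ gives the exact IBNR count with probability at least $1-4r_{\mathcal G}(t)\to1$. If the occurrence dates are removed from the same record, Theorem 2 shows that the least error becomes $r_{\mathcal H}(t)\sim M(t)\to\infty$. □

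**Example 2.** *(Impact of the interarrival support)* Let the delay be Pareto with $\eta\le1$. If $\tau$ is uniform on $(0,1)$, then $\kappa=1/2$. If $\tau$ is uniform on $(1,2)$, then $\kappa=0$. If $\tau$ has any gamma distribution, then $\kappa=1$. In all three cases $r_{\mathcal H}(t)\sim M(t)$. □

**Example 3.** *(Size of the improvement)* Take the fractional Poisson example of Cheung et al. (2019, Tables 1 and 2), with $\alpha=0.6$, $\lambda=1.5$, $\mu_1=1$, $\mu_2=4$, $\theta=1$, $\eta=0.2$ and $t=100{,}000$. Their asymptotic variance is $19{,}469.8$, and their exact means give $M(t)=196.812$ and $M_2(t)=24.312$. By Theorem 3(a), no reserve has mean square error below $4M(t)\approx787$. The two-term approximation $4M(t)+c_\alpha M_2(t)$ from Appendix A.5 is below $812$. So about 96% of the variance is removable according to this approximation. □

## Appendix A

### A.1 Proof of Lemma 2

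**1. A length that can be covered in two ways.** The function $(f\wedge1)*(f\wedge1)$ is continuous and not identically zero. Hence $f*f>0$ on some bounded interval $(a_1,a_2)$. Choose $x_0$ with $F(x_0)>0$ and an integer $p$ with $p(a_2-a_1)>x_0$. Put $k:=2p$ and $J:=(pa_1,pa_2)$. The density of $T_k$ is positive on $J$, and

$$\mathbb P(T_{k+1}\in J)\ge\mathbb P(pa_1<T_k<pa_2-x_0)\,F(x_0)>0.$$

Consequently the events

$$E_l:=\{T_{l+k+1}-T_l\in J\}\cap\{L_{l+1},\dots,L_{l+k+1}>y_1+pa_2\}$$

have a common probability $\pi_0>0$.

**2. Explaining the same data without a missing claim.** Fix $j\le l\le n-k$. On $E_l$, we construct $n$ claims with interarrival times $\tau_i'$, occurrence dates $T_i'$ and delays $L_i'$.

- For $i\le l$, put $\tau_i':=\tau_i$. Put $L_i':=L_i$ if $i\ne j$, and $L_j':=S_{l+1}-T_j$.
- Draw $(\tau'_{l+1},\dots,\tau'_{l+k})$, using fresh randomness, from the conditional law of $k$ interarrival times given that their sum is $T_{l+k+1}-T_l$. For $l<i\le l+k$, put $L_i':=S_{i+1}-T_i'$.
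- For $l+k<i\le n$, put $\tau_i':=\tau_{i+1}$ and $L_i':=L_{i+1}$.

Then $T_n'=T_{n+1}$, and the new reporting dates form the set $\{S_i:i\le n+1,\ i\ne j\}$.

Consider the joint law of the new variables, restricted to $E_l$. The law of $T_{k+1}$ on $J$ is absolutely continuous with respect to that of $T_k$. Hence the law of $(\tau_i')_{i\le n}$ is absolutely continuous with respect to $f^{\otimes n}$.

Given all old and new interarrival times, each $L_i'$ is a translate of a different original delay. Either it is unchanged, or it has a density and exceeds $y_1$ on $E_l$. Since $w>0$ almost everywhere on $(y_1,\infty)$, the conditional law of $(L_i')_{i\le n}$ on $E_l$ is absolutely continuous with respect to $w^{\otimes n}$.

It follows that the part of $P_j$ arising from $E_l$ is absolutely continuous with respect to $P_0$. In particular, it gives no mass to $\{p_0=0\}$.

**3. The result.** The events $E_l$ with $l=j,\ j+k+1,\ j+2(k+1),\dots$ and $l\le n-k$ are independent. Therefore

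$$P_j(p_0=0)\le(1-\pi_0)^{\lfloor(n+1-j)/(k+1)\rfloor}.$$

Averaging over $j$ gives $1-\kappa_n\le(k+1)/(n\pi_0)$.

### A.2 Proof of Lemma 3

Count the pairs $i<i'$ such that $i'-i\ge k-1$ and all claims $i,\dots,i'$ are hidden. A gap with $K_j\ge k$ contains $(K_j-k+1)(K_j-k+2)/2$ such pairs. This is at least $K_j^2/(2k^2)$, because $K_j\le k(K_j-k+1)$. It suffices to bound the expected number of pairs.

Given the occurrence dates, claims are hidden independently with probabilities $q_i:=\overline W(t-T_i)I_{\{T_i\le t\}}$. These are non-decreasing for $i\le N(t)$. Choose $y_0$ with $\overline W(y_0)=1/2$.

If $T_{i'}\le t-y_0$, the conditional expected number of pairs ending at $i'$ is at most $\sum_{d\ge k}q_{i'}^{\,d}\le2q_{i'}^{\,k}$. These pairs contribute at most $2M_k(t)$.

Let $N_0$ be the number of arrivals in $(t-y_0,t]$. At most $N_0(N_0-1)/2$ pairs have both ends in this window. For each $i'$ in the window, the conditional expected number of pairs starting before the window is at most $\sum_{d\ge1}2^{-d}=1$. By (3.1), the remaining pairs therefore contribute at most

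$$(m(y_0)+1)\,\mathbb E[N_0]\le(m(y_0)+1)\,2^kM_k(t).$$

### A.3 Proof of Theorem 1

**1. Proving (a).** In (3.3), take $c_j=1$ if the gap is complete and its length lies outside $\{f>0\}$, and $c_j=0$ otherwise.

Gaps with $K_j=0$ almost surely contribute nothing. Gaps with $K_j\ge2$ contribute at most $CM_2(t)$ by Lemma 3. The last gap has $K_j=1$ with probability at most $B(t)$.

Let $q_i$ be as in Appendix A.2, with $q_0:=0$. The complete gaps with $K_j=1$ contribute at most

$$\mathbb E\sum_{i\ge1}q_iI_{\{f(\tau_i+\tau_{i+1})>0\}}\le\mathbb E\sum_{i\ge1}q_{i-1}I_{\{f(\tau_i+\tau_{i+1})>0\}}+\mathbb E\sum_{i=1}^{N(t)}(q_i-q_{i-1}).$$

The first term on the right equals $\kappa M(t)$, since $q_{i-1}$ is independent of $(\tau_i,\tau_{i+1})$. The second equals $\mathbb E[q_{N(t)}]=B(t)$.

**2. The predictor in (b).** Choose $\ell$ with $W(\ell)=3/4$. Split $w=w_1+w_2$ into its restrictions to $[0,\ell]$ and $(\ell,\infty)$. Let $\epsilon_0$ be the unit mass at zero, and identify densities with measures. Define

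$$\gamma:=\sum_{j\ge0}(-1)^j(4/3)^{j+1}w_2^{*j},\qquad\bar\gamma:=\sum_{j\ge0}(4/3)^{j+1}w_2^{*j},$$

$$h:=\gamma*\overline W,\qquad\rho:=\bar\gamma*(\epsilon_0+w).$$

Since $w_2$ has mass $1/4$, the measures $\bar\gamma$ and $\rho$ have masses $2$ and $4$. Also $(\frac34\epsilon_0+w_2)*\gamma=\epsilon_0$.

Subadditivity of $z\mapsto z\wedge t$ gives

$$\int(z\wedge t)\,\bar\gamma(\mathrm dz)\le\sum_{j\ge1}j(4/3)^{j+1}4^{1-j}I(t)=4I(t).$$

Hence $\int(z\wedge t)\,\rho(\mathrm dz)\le10I(t)$, which gives the stated tail bound for $\rho$.

**3. Its error.** A claim of age $y=t-T_i$ contributes $I_{\{L_i>y\}}-h(y-L_i)I_{\{L_i\le y\}}$ to $K(t)-\widehat K(t)$. Given the occurrence dates, these contributions are independent. Their second moments are $\overline W(y)+w*h^2(y)$, and their means are $d(y)$, where

$$d:=\overline W-w*h=\gamma*\big(\tfrac34\overline W-w_1*\overline W\big).$$

It follows that

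$$\mathbb E\big[(K(t)-\widehat K(t))^2\big]\le M(t)+w*h^2*m(t)+\mathbb E\Big[\Big(\sum_{i\le N(t)}|d(t-T_i)|\Big)^2\Big]. \tag{A.1}$$

By the Cauchy–Schwarz inequality, $h^2\le2\bar\gamma*\overline W^{\,2}$. So the middle term is at most $2\rho*M_2(t)$.

Let $\chi$ be the indicator of $[0,\ell)$. The function $|\frac34\overline W-w_1*\overline W|$ is at most $1$ on $[0,\ell)$. For $y\ge\ell$, it is at most $\overline W(y-\ell)-\overline W(y)=w*\chi(y)$. Hence $|d|\le\rho*\chi$, and the sum in (A.1) is at most

$$\int N\big((t-z-\ell,t-z]\big)\,\rho(\mathrm dz).$$

As $\overline W\ge1/4$ on $[0,\ell]$, the count in the integrand has mean at most $16M_2(t-z)$. By the Cauchy–Schwarz inequality and (3.1), the last term of (A.1) is at most $64(1+2m(\ell))\,\rho*M_2(t)$.

### A.4 Proof of Theorem 3(c) and (d)

**1. A second moment bound.** Since $K_{1,y}$ is mixed Poisson,

$$e(y)\le\mathbb E[\Lambda_y^2]=\mathbb E\big[K_{1,y}(K_{1,y}-1)\big]=2\sum_{j\ge2}(j-1)\,\mathbb E\Big[\prod_{i=1}^j\overline W(y-T_i);\,T_j\le y\Big]. \tag{A.2}$$

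On $\{T_j\le y\}$, the product is at most $\overline W(y-T_j)^2\prod_{i=2}^{j-1}\overline W(\tau_i)$. Put

$$\varphi_j:=f*f*(f\overline W)^{*(j-2)},\qquad\varphi:=\sum_{j\ge2}(j-1)\varphi_j,\qquad\vartheta:=\int_0^\infty f\overline W.$$

We have $0<\vartheta<1$ because $f>0$, so $\varphi$ is integrable. If $j$ summands add up to $x$, one of them is at least $x/j$. Thus $\varphi_j(x)\le j\vartheta^{j-3}f(x/j)$, and fact (i) of Section 4 gives $\varphi(x)\le Cx^{-1-\alpha}$.

The right-hand side of (A.2) is at most $2\overline W^{\,2}*\varphi(y)$, so $e$ is bounded. Its part with $T_j\le y/2$ is at most $C\overline W(y/2)^2$. Its part with $T_j>y/2$ is at most

$$2\int_{y/2}^y\overline W(y-x)^2\varphi(x)\,\mathrm dx\le Cy^{-1-\alpha}I_2(y). \tag{A.3}$$

**2. Proving (c).** Suppose that $0\le g\le G$, where $G$ is non-increasing and integrable. Then

$$g*m(t)/m'(t)\longrightarrow\int_0^\infty g(y)\,\mathrm dy. \tag{A.4}$$

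Indeed, dominated convergence applies to ages $y\le t/2$. The other ages contribute at most $G(t/2)m(t)=o(m'(t))$, since $tG(t)\to0$.

If $I_2(\infty)<\infty$, Step 1 bounds $e(y)$ by $G(y):=C[\overline W(y/2)^2+(1+y)^{-1-\alpha}]$. Hence $V<\infty$ and $e(t)=o(m'(t))$. The limit in (c) follows from (4.1) and (A.4).

To see that $V>0$, condition on the event that nothing is reported by time $y$. This tilts the law of $\Theta$ by the positive weight $\exp(-\lambda\int_0^yW(y-x)\,\mathrm d\Theta(x))$, so it preserves null sets. On this event, $\Lambda_y=\lambda\int_0^y\overline W(y-x)\,\mathrm d\Theta(x)$.

This integral has positive mean. It is also bounded by $\lambda\Theta(y)$, which is arbitrarily small with positive probability. It is therefore not almost surely constant, and $e(y)>0$ for every $y>0$.

**3. Proving (d).** If $\mathbb E[L]<\infty$, then $M$ is bounded by (3.1). The renewal property gives

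$$\mathrm{Var}[K(t)]=M(t)+2(\overline WM)*m(t)-M(t)^2.$$

Both asymptotic formulas now follow from (A.4). Together with (c), they give

$$\mathrm{Var}\big(\mathbb E[K(t)\mid\mathcal G_t]\big)/m'(t)\longrightarrow V^*-V.$$

Fix $y_0$ with $W(y_0)>0$. Let $Y$ be the number of reported claims that occurred in $(t-y_0,t]$, so that $Y$ is $\mathcal G_t$-measurable. Counting only the hidden claims that follow each of these claims gives

$$\mathbb E[K(t)Y]\ge\int_{t-y_0}^tW(t-x)M(t-x)\,\mathrm dm(x)\ge c\,m'(t).$$

Moreover, $\mathbb E[K(t)]\mathbb E[Y]=O(m'(t)^2)$, and $\mathbb E[Y^2]=O(m'(t))$ by (3.1). Hence, for large $t$,

$$\mathrm{Var}\big(\mathbb E[K(t)\mid\mathcal G_t]\big)\ge\frac{\mathrm{Cov}[K(t),Y]^2}{\mathbb E[Y^2]}\ge c\,m'(t).$$

This proves $V^*>V$.

### A.5 Proof of Proposition 3

By (1.1), $R_{\mathcal G}-\mu_2M=\mu_1^2(r_{\mathcal G}-M)$. The case $\eta>1/2$ is Theorem 3(c).

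**1. The constant.** The variable $\zeta:=\lambda\Theta(T_1)$ is the first point of $\Pi$, and $T_1=\Sigma(\zeta/\lambda)$ almost surely. Size-biasing the law of $\zeta$ gives the law of the second point of $\Pi$. Therefore $\mathbb E[\zeta;\,T_1\in\mathrm dx]=(f*f)(x)\,\mathrm dx$, and

$$\mathbb E[\mathrm{Var}(\zeta\mid T_1)]=2-\int_0^\infty\frac{(f*f)(x)^2}{f(x)}\,\mathrm dx=c_\alpha.$$

This is positive because $(\zeta,T_1)$ has a joint density. It is below $\mathrm{Var}[\zeta]=1$ because $f*f\ne f$.

**2. Convergence of the gap intensity.** Let $\eta\le1/2$. For $y\ge S_1$, we have $A=T_1$ and $D_{1,y}=(T_1,S_1)$. Since $\overline W(y-x)/\overline W(y)\to1$ locally uniformly in $x$, it follows that $\Lambda_y/\overline W(y)\to\zeta$ almost surely.

We next split (A.2) into three parts.

- By (A.3), the part with $T_j>y/2$ is $O(y^{-\alpha}\overline W(y)^2\ln y)=o(\overline W(y)^2)$.
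- The part with $j\ge3$ and $T_j\le y/2$ is $O(\overline W(y/2)^3)=o(\overline W(y)^2)$.
- The part with $j=2$ and $T_2\le y/2$ is $(2+o(1))\overline W(y)^2$, by dominated convergence.

Thus $\mathbb E[\Lambda_y^2]/\overline W(y)^2\to2=\mathbb E[\zeta^2]$. Combined with almost sure convergence, this shows that $\Lambda_y/\overline W(y)\to\zeta$ in $L^2$.

**3. The result.** For any data $D$, the map $Y\mapsto\{\mathbb E[\mathrm{Var}(Y\mid D)]\}^{1/2}$ is a seminorm bounded by the $L^2$ norm. We may therefore replace $\Lambda_y/\overline W(y)$ by $\zeta\wedge n$, at a cost that vanishes as $y\to\infty$ and then $n\to\infty$.

The data $D_{1,y}$ and $(T_1,S_1)$ agree unless $S_1>y$. A predictor of $\zeta\wedge n$ with values in $[0,n]$ can be applied to either, and its two mean square errors differ by at most $n^2\mathbb P(S_1>y)$. Letting $y\to\infty$ and then $n\to\infty$ gives

$$e(y)/\overline W(y)^2\longrightarrow\mathbb E[\mathrm{Var}(\zeta\mid T_1,S_1)]=c_\alpha.$$

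In (4.1), any bounded range of ages contributes $O(m'(t))$. This is $o(M_2(t))$ by Lemma 4, since $I_2(\infty)=\infty$. Also $e(t)=o(M_2(t))$, since $M_2(t)\ge\overline W(t)^2m(t)$. Consequently

$$r_{\mathcal G}(t)-M(t)\sim c_\alpha M_2(t).$$

Finally, $M_2(t)$ is the mean IBNR count for a Pareto delay with parameters $\theta$ and $2\eta$. By Cheung et al. (2019, Proposition 5), it is asymptotic to $\lambda\theta^{2\eta}\Gamma(1-2\eta)t^{\alpha-2\eta}/\Gamma(\alpha+1-2\eta)$ for $\eta<1/2$, and to $\lambda\theta t^{\alpha-1}(\ln t)/\Gamma(\alpha)$ for $\eta=1/2$. This gives the first two cases. □
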